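# One Threshold Suffices: Short Proofs for Pluralistic Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

Farajzadeh et al. (2025) characterize pluralistic stochastic dominance (PSD) by the vanishing of a family of optimal transport problems. The standard proof builds a sorted coupling. We prove the full theorem without building one: an optimal coupling of positive cost identifies a single threshold, and dominance at that threshold yields a cheaper coupling. The same counting identity proves their matched subdominance theorem. A single threshold also proves their generalization guarantee for any fixed policy, with a better constant and no Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. For unrestricted sample-dependent policies, we show that their stated bound is false and prove a replacement.

## 1 Introduction

An imitator serving demonstrators with different preferences should do well under each of their reward functions. Farajzadeh et al. (2025), hereafter *the source*, formalize this aim as **pluralistic stochastic dominance**. We take their main theorem to be the exact characterization of PSD by optimal transport (their Theorem 3.3). We also treat its two companions, the tractable sufficient condition (their Theorem 3.6) and the finite-sample guarantee (their Theorem 3.8).

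The existing proofs control all thresholds together, either by aligning all quantiles or by using a uniform confidence band. Our starting point is that a failure of the desired conclusion singles out one threshold, and only that threshold needs to be examined.

We make three contributions. First, we prove the characterization and the sufficient condition at full strength from one counting identity and one exchange of mass. Second, we reduce generalization for a fixed policy to one binomial tail bound. Finally, we give counterexamples to two stronger readings of the generalization guarantee, together with a valid bound for arbitrary learned policies.

## 2 Background and related work

### 2.1 Optimal transport

Each trajectory $\xi$ has features $\mathbf f(\xi)\in\mathbb R^K$ and rewards $r_\theta(\xi)=\theta\cdot\mathbf f(\xi)$. We write $\succeq$ for the coordinatewise order and $[z]_+=\max(z,0)$. As in the source's linear programs, the imitator distribution $\mathbb P_\pi$ and demonstrator distribution $\mathbb P_{\tilde\pi}$ have finite supports $\{\xi_i\}$ and $\{\tilde\xi_j\}$.

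**Definition 2.1.** A **coupling** is a nonnegative matrix $\gamma$ with row sums $\mathbb P_\pi(\xi_i)$ and column sums $\mathbb P_{\tilde\pi}(\tilde\xi_j)$. For a cost $\ell\ge0$,
$$\mathrm{OT}_\ell(\mathbb P_\pi,\mathbb P_{\tilde\pi})=\min_\gamma\sum_{i,j}\gamma_{i,j}\,\ell(\xi_i,\tilde\xi_j).$$

The minimum exists because the couplings form a nonempty compact polytope.

### 2.2 Stochastic dominance and couplings

The equivalence between stochastic dominance and ordered couplings is classical (Strassen, 1965), and Koperberg (2022) treats the finite case combinatorially. Rioux et al. (2024) and Müller & Wiesel (2026, Proposition 2.6) express it through zero transport cost. The source's sufficient condition is an instance of the easy direction, as the source acknowledges.

For real rewards, the simplest earlier proof we know uses the quantile coupling (Shaked & Shanthikumar, 2007, Theorem 1.A.1). It defines generalized inverses, checks that they have the correct laws, and compares them. The source uses the discrete counterpart, greedy matching in sorted order.

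We use neither construction. Our device of uncrossing two transport routes is itself old, going back to Monge (see Hoffman, 1963). The source's Appendix A.3 applies it repeatedly to reach the sorted matching, in order to deduce dominance from zero cost. We apply it once, to an optimizer, for the opposite implication.

### 2.3 Certifying dominance from samples

The source's generalization proof rests on a multivariate DKW inequality quoted from Naaman (2021). We instead use the intersection–union principle (Berger, 1982): to falsely certify many inequalities, one must falsely certify any particular inequality that fails. Davidson & Duclos (2013) develop dominance tests in this spirit, taking nondominance as the null hypothesis. Light (2026) gives finite-sample certificates for relaxed multivariate orders.

Our only probabilistic tool is the following case of Hoeffding's (1963) inequality, proved in Appendix A. If $Q_N$ is the empirical distribution of $N$ IID draws from $Q$, then for any fixed measurable set $A$ and any $\delta>0$,
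$$\Pr\big(Q_N(A)\ge Q(A)+\delta\big)\le e^{-2N\delta^2}.\tag{1}$$

## 3 Approach

### 3.1 Pluralistic stochastic dominance

**Definition 3.1.** We write $\mathbb P_\pi\succeq_{\rm PSD}\mathbb P_{\tilde\pi}$ when
$$\mathbb P_\pi(r_\theta\ge c)\ge\mathbb P_{\tilde\pi}(r_\theta\ge c)\qquad\text{for all }\theta\in\mathbb R^K_{\ge0},\ c\in\mathbb R.$$

This is the zero-margin definition used in the source's theorems. Let $[\Delta r_\theta]_+$ denote the cost $[r_\theta(\tilde\xi)-r_\theta(\xi)]_+$.

**Theorem 3.2** (main theorem; source Theorem 3.3).
$$\max_{\theta\in[0,1]^K}\mathrm{OT}_{[\Delta r_\theta]_+}(\mathbb P_\pi,\mathbb P_{\tilde\pi})=0\iff\mathbb P_\pi\succeq_{\rm PSD}\mathbb P_{\tilde\pi}.$$

Give the trajectories any real scores $x_i=x(\xi_i)$ and $y_j=y(\tilde\xi_j)$. For any coupling $\gamma$, cancelling the pairs in which both scores reach $c$ gives the **crossing identity**
$$\mathbb P_\pi(x\ge c)-\mathbb P_{\tilde\pi}(y\ge c)=\sum_{x_i\ge c>y_j}\gamma_{i,j}\;-\sum_{y_j\ge c>x_i}\gamma_{i,j}.\tag{2}$$

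At zero cost the last sum vanishes, which gives dominance. Under dominance, a pair crossing $c$ in the wrong direction forces another to cross in the right direction, and exchanging partners saves cost. Appendix B contains the complete proofs of this and all later results.

### 3.2 Matched subdominance minimization

**Definition 3.3** (Ziebart et al., 2022). The **subdominance** cost is
$$\mathrm{subdom}_{\alpha,\beta}(\xi,\tilde\xi)=\sum_k\big[\alpha_k\big(f_k(\tilde\xi)-f_k(\xi)\big)+\beta\big]_+.$$

Write $F_\pi(t)=\mathbb P_\pi(\mathbf f\preceq t)$ for the cumulative mass function (CMF) of the features.

**Theorem 3.4** (contains source Theorem 3.6). *Let every $\alpha_k>0$ and let $\beta\ge0$. If $\mathrm{OT}_{\mathrm{subdom}_{\alpha,\beta}}(\mathbb P_\pi,\mathbb P_{\tilde\pi})=0$, then $\mathbb P_\pi\succeq_{\rm PSD}\mathbb P_{\tilde\pi}$ and $F_\pi\le F_{\tilde\pi}$.*

The source reaches PSD through a minimax comparison lemma and its characterization theorem. The usual ordered-coupling argument, read off from (2), needs neither.

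### 3.3 Generalization analysis

Now let the demonstrator's features have an arbitrary population law $Q$ on $\mathbb R^K$, with CMF $F$. Let $Q_N$ and $F^N$ be their empirical versions from $N$ IID demonstrations. For $0<\epsilon\le1$, the source shifts $F^N$ to
$$F^{N+}(t)=[F^N(t)-\epsilon]_++\epsilon\,\mathbb I[t\succeq\top].$$
Here $\top$ is the largest possible feature vector, which the source writes as $\infty$.

Call $\pi$ **certified** if $F^{N+}$ is the CMF of a probability distribution $\mathbb P^{N+}$ and $\mathrm{OT}_{\mathrm{subdom}_{1,0}}(\mathbb P_\pi,\mathbb P^{N+})=0$. This is the hypothesis of the source's Theorem 3.8. It can hold only when the imitator can attain $\top$.

The printed conclusion of that theorem has a superscript $N$ on both CMFs. If these refer to the matched rollouts and the training demonstrations, the conclusion holds surely, because Theorem 3.4 gives $F_\pi\le F^{N+}\le F^N$. The source's surrounding text and proof concern the population. We therefore bound the probability of **false certification**,
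$$E=\{\pi\text{ is certified, but }F_\pi(t)>F(t)\text{ for some }t\in\mathbb R^K\},$$
for which the source's bound is $NKe^{-2N\epsilon^2}$.

**Theorem 3.5.**

*(a) If $\pi$ is fixed before sampling, then $\Pr(E)\le e^{-2N\epsilon^2}$. If the sample is used to select $\pi$ from $M$ policies fixed in advance, then $\Pr(E)\le Me^{-2N\epsilon^2}$.*

*(b) If $\pi$ depends arbitrarily on the sample, then*
$$\Pr(E)\le N^K\exp\!\Big(-2N\big[\epsilon-\tfrac{K-1}{N}\big]_+^2\Big).$$

Part (a) removes the factor $NK$ for a fixed policy, as in validation on withheld demonstrations. It recovers the source's bound whenever $M\le NK$.

Part (b) equals the source's bound when $K=1$. Bounds of this shape are classical (Devroye, 1977), and our proof is a version of the standard grid argument.

## 4 Counterexamples

Both examples use the feature space $\{0,1\}^K$, with every point realizable and $\top=(1,\dots,1)$.

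### 4.1 Sample-dependent policies

**Proposition 4.1.** *For every $N\ge1$, with $K=2N$ and $\epsilon=1/5$, there are a population and a sample-dependent policy for which $\Pr(E)\ge1/2$.*

At $N=250$, the source's bound is $125000\,e^{-20}<0.0003$. Its constant therefore cannot hold for unrestricted learning. The same example contradicts the DKW inequality as quoted in the source's Equation (34). This dimensional obstruction is known in discrepancy theory: for $K\le N$, uniform random points have CMF deviations of order $\sqrt{K/N}$ (Doerr, 2014).

### 4.2 Population PSD

The source's proof of its Theorem 3.8 ends by asserting population PSD, which goes beyond the stated CMF comparison. This assertion fails even for a fixed policy.

**Proposition 4.2.** *For $K=6$ and $\epsilon=0.12$, there are a population and a fixed policy such that PSD fails, yet the policy is certified with probability tending to one as $N\to\infty$.*

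## 5 Discussion and conclusions

The table compares what the arguments require.

| Source result | Earlier ingredients | Ingredients here |
|---|---|---|
| Theorem 3.3 | Construction and verification of a sorted or quantile coupling | Identity (2) and one exchange |
| Theorem 3.6 | In the source, a minimax lemma and Theorem 3.3 | Identity (2) |
| Theorem 3.8, fixed policy | Multivariate DKW inequality | One binomial tail |

The textbook quantile proof is also short, and it extends beyond finite supports. Our saving over it is in machinery: there is no sorting, generalized inverse, auxiliary randomness, or handling of ties. The largest saving is in the generalization proof, where uniform convergence is unnecessary for a fixed policy. We do not obtain the source's constant for arbitrary learned policies, and Proposition 4.1 shows that it is unattainable in general.

## A Additional Background Material

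*Proof of (1), following Hoeffding.* Put $p=Q(A)$ and $\psi(\lambda)=\log(1-p+pe^\lambda)-\lambda p$. Then $\psi(0)=\psi'(0)=0$ and $\psi''=q(1-q)\le1/4$, where $q=pe^\lambda/(1-p+pe^\lambda)$. Hence $\psi(\lambda)\le\lambda^2/8$. For $\lambda>0$, Markov's inequality bounds the probability in (1) by $e^{N(\psi(\lambda)-\lambda\delta)}$. Take $\lambda=4\delta$. ∎

## B Proofs of Theorems and Propositions

**Proof of Theorem 3.2.** Costs are nonnegative, and positive rescaling of $\theta$ does not affect dominance. It therefore suffices to prove the equivalence for each fixed $\theta$. Put $x_i=r_\theta(\xi_i)$ and $y_j=r_\theta(\tilde\xi_j)$, and let $\gamma$ be an optimal coupling.

If the cost is zero, no pair with $x_i<y_j$ has mass. The last sum in (2) then vanishes for every $c$, giving dominance.

Conversely, assume dominance and suppose that $\gamma_{i,j}>0$ with $x_i<y_j$. At $c=y_j$, the left side of (2) is nonnegative and its last sum is positive. So there is a pair with
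$$\gamma_{i',j'}>0,\qquad x_{i'}\ge y_j>y_{j'}.$$
Subtract $\delta=\min(\gamma_{i,j},\gamma_{i',j'})$ from the entries $(i,j)$ and $(i',j')$, and add it to $(i,j')$ and $(i',j)$. The result is still a coupling. Both pairs involving $i'$ cost nothing, so the total cost changes by
$$\delta\big([y_{j'}-x_i]_+-(y_j-x_i)\big)<0,$$
where the inequality holds because $y_{j'}<y_j$ and $x_i<y_j$. This contradicts optimality, so the cost is zero. ∎

**Proof of Theorem 3.4.** In a zero-cost coupling, every pair with mass satisfies
$$f_k(\xi_i)\ge f_k(\tilde\xi_j)+\beta/\alpha_k\ge f_k(\tilde\xi_j)\qquad\text{for all }k.$$
The last sum in (2) therefore vanishes whenever both scores are given by the same nondecreasing function of the features. The score $\theta\cdot\mathbf f$ gives PSD. The score $\mathbb I[\mathbf f\not\preceq t]$, with $c=1$, gives $F_\pi(t)\le F_{\tilde\pi}(t)$. ∎

**Proof of Theorem 3.5.** Suppose $\pi$ is certified and $F_\pi(t)>F(t)$. Then $F(t)<1$, so $t\not\succeq\top$. Theorem 3.4 gives $0\le F(t)<F_\pi(t)\le[F^N(t)-\epsilon]_+$, and hence
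$$F^N(t)>F(t)+\epsilon.\tag{3}$$

*(a)* Fix $\pi$. If $F_\pi\le F$ everywhere, then $E$ is empty. Otherwise choose one $t$ with $F_\pi(t)>F(t)$. This choice does not depend on the sample. The event $E$ implies (3) at this $t$, which has probability at most $e^{-2N\epsilon^2}$ by (1). A union bound handles $M$ policies.

*(b)* Put $\delta=\epsilon-(K-1)/N$. The bound is trivial unless $\delta>0$, which we assume.

For a Borel set $B$ and $p\ge0$, let $U_k(B,p)$ be the union of all sets $B\cap\{z:z_k\le s\}$, $s\in\mathbb R$, whose $Q$-mass is at most $p$. These sets are nested, so continuity from below gives $Q(U_k(B,p))\le p$. For $\mathbf j\in\{1,\dots,N\}^K$ with $j_K/N\ge\delta$, define
$$B_{\mathbf j}=\bigcap_{k<K}U_k(\mathbb R^K,j_k/N),\qquad C_{\mathbf j}=U_K(B_{\mathbf j},\,j_K/N-\delta).$$
These sets do not depend on the sample, and $B_{\mathbf j}$ does not depend on $j_K$. For $K=1$, the empty intersection is $\mathbb R$.

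Suppose (3) holds at some $t$. For $k<K$, choose $j_k=\max(1,\lceil NQ(z_k\le t_k)\rceil)$. Then $U_k(\mathbb R^K,j_k/N)$ contains $\{z_k\le t_k\}$ and exceeds its mass by at most $1/N$. Thus $A=B_{\mathbf j}\cap\{z_K\le t_K\}$ contains $\{z\preceq t\}$, and
$$Q(A)\le F(t)+\tfrac{K-1}{N}<Q_N(A)-\delta.$$
Choose $j_K=NQ_N(A)$, an integer in $(N\delta,N]$. Then $A\subseteq C_{\mathbf j}$, so
$$Q_N(C_{\mathbf j})\ge j_K/N\ge Q(C_{\mathbf j})+\delta.$$
Apply (1) and a union bound to the at most $N^K$ sets $C_{\mathbf j}$. ∎

**Proof of Proposition 4.1.** Let $Q$ give mass $1/2$ to the origin and mass $1/(2K)$ to each standard basis vector. By symmetry, with probability at least $1/2$, at least half of the samples equal the origin.

On this event, $F^{N+}$ is the CMF obtained from $Q_N$ by moving mass $\epsilon$ from the origin to $\top$. Let the imitator have exactly this distribution, and choose it arbitrarily off the event. On the event, the identity coupling certifies it.

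Let $t$ be the coordinatewise maximum of the samples. At most $N$ of its $2N$ coordinates equal one, so $t\not\succeq\top$. Since $F^N(t)=1$,
$$F_\pi(t)=\tfrac45>\tfrac34=\tfrac12+\tfrac{N}{2K}\ge F(t).\qquad∎$$

**Proof of Proposition 4.2.** Index the six coordinates by the pairs $\{a,b\}\subset\{1,2,3,4\}$. Let $v_a$ be zero on the pairs containing $a$ and one elsewhere. Let $w_{ab}$ be zero on the pair $\{a,b\}$ and one elsewhere.

The population gives mass $0.1$ to each $v_a$ and $0.6$ to $\top$. The imitator gives mass $0.07$ to each $w_{ab}$ and $0.58$ to $\top$. PSD fails at $\theta=(1,\dots,1)$ and $c=6$, because $0.58<0.6$.

With probability tending to one, the empirical mass $q_a$ of every $v_a$ lies in $[0.095,0.105]$. Assume this holds. For $t\not\succeq0$, we have $F^{N+}(t)=0$. For $t\succeq0$, consider the coordinates at which $t$ is below one:

- If there are none, then $F^{N+}(t)=1$.
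- If $\{a,b\}$ is the only one, then $F^{N+}(t)=q_a+q_b-\epsilon\in[0.07,0.09]$.
- If there are two or more, then at most one $v_a$ satisfies $v_a\preceq t$. Hence $F^N(t)<\epsilon$ and $F^{N+}(t)=0$.

Thus $F^{N+}$ is the CMF of the distribution with mass $q_a+q_b-\epsilon$ at each $w_{ab}$ and the remaining mass at $\top$. Match mass $0.07$ at each $w_{ab}$ to the same imitator point, and match everything else to the imitator's $\top$. This coupling has zero cost, so the policy is certified. ∎
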